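\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}

\title{The Covariance Sequences of Stationary $\phi$-Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao's estimator of the sum of the $\phi$-mixing coefficients controls
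covariances through the finiteness of that sum.  We determine exactly what
$\phi$-mixing says about covariances when no rate is assumed.  A nonzero
covariance sequence belongs to a strictly stationary $\phi$-mixing process
with a finite fourth moment if and only if it has a spectral density $Qe^u$,
where $Q$ is a nonnegative trigonometric polynomial and
$\sum_k|k||\widehat u(k)|^2<\infty$.  Equivalently, the Gaussian process with
the same covariances is absolutely regular.  Every such sequence is realized
exactly by a $\phi$-mixing process with finitely many values, and the
characterization fails under every moment condition of order less than four.
As a consequence we find all possible asymptotics of the variance of the
partial sums in this class.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\in\Z}$ be a strictly stationary process with covariances
$\gamma(k)$.  Mixing assumptions often enter statistical arguments through
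these covariances.  This is so for the estimators of the $\ell_1$-sums of the
$\alpha$- and $\beta$-mixing coefficients due to Khaleghi and
Lugosi~\cite{KL}, and for the estimator of $\sum_m\phi(m)$ due to
Yao~\cite{Yao}.  Yao bounds each covariance of a sequence of cylinder
indicators by a mixing coefficient and adds up the bounds.  This gives little
when the sum diverges, and $\phi(m)$ can tend to zero arbitrarily
slowly~\cite{KO}.  It leaves open which covariance sequences are compatible
with $\phi$-mixing at all.

For Gaussian processes the corresponding questions have classical answers.
Helson and Sarason~\cite{HS,Sarason} described the spectra of the strongly
mixing ones, and Ibragimov and Solev~\cite{IS} those of the absolutely regular
($\beta$-mixing) ones.  A Gaussian process is $\phi$-mixing only if it is
finitely dependent~\cite[Ch.~17]{IL}, so Gaussian examples cannot settle the
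question for $\phi$-mixing.

We prove that, for processes with a finite fourth moment,
\[
 \begin{gathered}
 \gamma\text{ is the covariance of a $\phi$-mixing process}\\
 \Longleftrightarrow\quad
 \gamma\text{ is the covariance of a $\beta$-mixing Gaussian process}.
 \end{gathered}
\]
Thus $\phi$-mixing at any rate, however slow, forces $\gamma\in\ell_p$ for
every $p>1$.  It also forces the variance of the partial sums either to stay
bounded or to equal $n\exp(o(\sqrt{\log n}))$.

\paragraph{Central mechanism.}
For necessity we evaluate a bilinear form in the past and the future, with
coefficients taken from the reciprocal of the spectral density.  Its mean is
$-h^2/2$, where $h$ dominates the Sobolev seminorm to be bounded.  Because
$\phi$-mixing holds conditionally on each past, a stopping argument bounds the
first absolute moment of the form by $Ch$.  Hence $h$ is bounded.

For sufficiency we seek a $\pm1$-valued chain whose conditional mean imitates
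the linear predictor of the prescribed spectrum.  Uniform mixing requires
control over all pasts, so the predictor is truncated at every time scale.  The
truncation errors are square summable across scales but need not be summable,
and they can accumulate at a single frequency.  We prevent this by filtering
the accumulated error at each scale.  A fixed point argument then makes the
spectrum exact.

\paragraph{Relation to prior constructions.}
The stopping argument is a variant of Peligrad's extension of
Hoffmann-J{\o}rgensen's inequality~\cite{Peligrad}, and
Lemma~\ref{lem:four}(b) uses Ibragimov's doubling method~\cite{Ib62}.  Our
chains have square-summable variations, the class studied by Johansson and
\"Oberg~\cite{JO}.  The scale-by-scale correction was suggested by the bounded
approximation of critical Sobolev functions of Bourgain and Brezis~\cite{BB}.
Each filtering step resembles a Newton step for spectral
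factorization~\cite{Wilson}.

\section{Definitions and main theorem}

All processes are real valued, and stationary means strictly stationary.  Put
\[
 \phi(m):=\sup|\Pp(B\mid A)-\Pp(B)|,
\]
where $A\in\sigma(X_t:t\le0)$ has positive probability and
$B\in\sigma(X_t:t\ge m)$.  The process is $\phi$-mixing if $\phi(m)\to0$.
Almost surely, the conditional law of $(X_t)_{t\ge m}$ given $(X_t)_{t\le0}$
is within $\phi(m)$ of the unconditional law in total variation.

For a function $F$ on the unit circle, $\int F$ is its integral against
normalized arc length and $\widehat F(k)$ are its Fourier coefficients.  We
call $F$ even if $F(\bar z)=F(z)$.  A spectral density is a function $f\ge0$
with $\widehat f(k)=\gamma(k):=\Cov(X_0,X_k)$.  The symbol $\|\cdot\|_q$
denotes the $L^q$ norm on the circle or on the probability space.  Define
\begin{equation}\label{eq:douglas}
 [F]^2:=\sum_{k\in\Z}|k|\,|\widehat F(k)|^2
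 =\iint\frac{|F(z)-F(z')|^2}{|z-z'|^2}.
\end{equation}
The equality is Douglas's formula.  The Lebedev--Milin inequality states that,
for real $u$ with $[u]<\infty$,
\begin{equation}\label{eq:LM}
 \log\int e^u\le\int u+\tfrac12[u]^2.
\end{equation}
In particular $e^u\in L^q$ for all $q<\infty$.

\begin{theorem}[Covariances under uniform mixing]\label{thm:main}
For a covariance sequence $\gamma$ with $\gamma(0)>0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] Some stationary $\phi$-mixing process with $\E X_0^4<\infty$ has
covariances $\gamma$.
\item[(b)] Some stationary $\phi$-mixing process taking finitely many values
has covariances $\gamma$.
\item[(c)] The sequence $\gamma$ has a spectral density $f=Qe^u$, where
$Q\ge0$ is a nonzero even trigonometric polynomial and $u$ is a real even
function with $[u]<\infty$.
\item[(d)] The stationary Gaussian process with covariances $\gamma$ is
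absolutely regular.
\end{enumerate}
The implication from {\rm(a)} to {\rm(c)} is false if $\E X_0^4<\infty$ is
replaced by $\E|X_0|^p<\infty$ for all $p<4$.
\end{theorem}

The equivalence of (c) and (d) is the theorem of Ibragimov and
Solev~\cite{IS}; see \cite[Ch.~IV]{IR}.  We prove the remaining assertions.

\begin{corollary}[Decay without a rate]\label{cor:decay}
Every stationary $\phi$-mixing process with a finite fourth moment satisfies
$\gamma(k)=o(k^{-1/2})$ and $\sum_k|\gamma(k)|^p<\infty$ for all $p>1$.  A
spectral density bounded away from zero and infinity belongs to such a process
if and only if
\[
 \sum_{k\ge1}k\,\gamma(k)^2<\infty.
\]
\end{corollary}

\begin{corollary}[Growth of the variance]\label{cor:variance}
Let $X$ be stationary and $\phi$-mixing with a finite fourth moment, and put
$S_n:=X_1+\dots+X_n$.  Either $\sup_n\Var S_n<\infty$, or
\begin{equation}\label{eq:variance}
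 \Var S_n\sim n\exp\Bigl(\sum_{k=0}^na_k\Bigr)
 \quad\text{for a real sequence with }\sum_kk\,a_k^2<\infty.
\end{equation}
Every such sequence $(a_k)$ occurs for a stationary $\phi$-mixing process with
finitely many values.  In particular, for $\beta>0$, each of the behaviors
$\Var S_n\sim n\exp(\pm(\log n)^\beta)$ occurs in this class if and only if
$\beta<1/2$.
\end{corollary}

\begin{remark}[Summable covariances are not enough]
The density $f(e^{i\theta})=2+\sum_{j\ge1}2^{-j}\cos(4^j\theta)$ is positive
and H\"older continuous, and its covariances are absolutely summable.  By
Corollary~\ref{cor:decay}, no bounded $\phi$-mixing process has this density.
\end{remark}

\paragraph{Related work and exact scope.}
The closest earlier restriction known to us comes from the maximal correlation
coefficient $\rho(m)$.  Since $\rho(m)\le2\phi(m)^{1/2}$ \cite{Ib62}, the
Helson--Sarason theorem applies to $\phi$-mixing processes.  It gives $f=Qe^u$
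with $u$ of vanishing mean oscillation, and it does not exclude any positive
continuous density.  Ibragimov proved that, if $\Var S_n\to\infty$, then
$n^{-1}\Var S_n$ is slowly varying \cite[Ch.~18]{IL}.
Corollary~\ref{cor:variance} identifies the slowly varying functions that
occur under a fourth moment.

Other second-order results assume a rate.  For example,
$\sum_j\rho(2^j)<\infty$ gives a continuous spectral density~\cite{Ib75}, and
moderate deviations for bounded variables are obtained in~\cite{DMPU} under
$\sum_m m^{-1/2}\phi(m)<\infty$.  See Bradley~\cite{Br05} for a survey.  We
know of no earlier characterization for $\phi$-mixing.

Theorem~\ref{thm:main} says which covariances can be realized.  It does not say
that every process with such covariances is $\phi$-mixing, and it does not
prescribe the mixing rate of the realization.

\section{Reduction to a regular spectral density}

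Call an even weight $w$ \emph{regular} if $w$ and $1/w$ lie in $L^q$ for all
$q<\infty$, and there is a constant $L$ such that
\begin{equation}\label{eq:proj}
 \int\Bigl|\sum_{t\in I}a_tz^t\Bigr|^2w
 \le L^2\int\Bigl|\sum_{t\in\Z}a_tz^t\Bigr|^2w
\end{equation}
for all summable sequences $a$ and all finite or infinite intervals $I$.

We use the Helson--Sarason theorem in the following form
\cite{HS,Sarason}; see also \cite[Ch.~V]{IR}.  A stationary process with
$0<\gamma(0)<\infty$ and $\rho(m)\to0$ has a spectral density $|B|^2w$.  Here
$B$ is a monic polynomial with all roots on the unit circle, and
$w=\exp(u_1+\widetilde u_2)$ with $u_1,u_2$ real and continuous.  The tilde
denotes the conjugate function.  Since $u_2$ is a trigonometric polynomial plus
a uniformly small function, Zygmund's theorem gives $w^{\pm1}\in L^q$ for all
$q<\infty$, and the Helson--Szeg\H{o} theorem~\cite{HSz} gives
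\eqref{eq:proj}.

\begin{proposition}[Removal of the polynomial factor]\label{prop:reduction}
Suppose that {\rm(a)} holds.  Then $\gamma$ has a spectral density $Qw$, where
$Q\ge0$ is an even trigonometric polynomial and $w$ is regular.  Moreover, $w$
is the spectral density of a centered stationary $\phi$-mixing process $Z$ with
$\E Z_0^4<\infty$.
\end{proposition}

\begin{proof}
Center $X$ and write $f=|B|^2w$ as above.  Since $f$ is even,
$|B(z)/B(\bar z)|^2=w(\bar z)/w(z)$ is integrable.  Hence conjugate roots of
$B$ have equal multiplicities, $B(z)=\sum_{k=0}^db_kz^k$ has real coefficients,
and $w$ is even.  Put $Q:=|B|^2$.

Under the isometry $X_t\leftrightarrow z^t$ with $L^2(f)$, let $Z_t$
correspond to $z^t/B(\bar z)$.  Then $Z$ is real and stationary, has spectral
density $w$, and satisfies $X_t=\sum_kb_kZ_{t-k}$.  For $|z|=|z'|=1$ we have
$|rz-z'|^2\ge r|z-z'|^2$.  So $1/B(r\bar z)\to1/B(\bar z)$ in $L^2(f)$ as
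$r\to1$, by dominated convergence.  The approximants are power series in
$\bar z$ for $r<1$ and in $z$ for $r>1$.  Thus, up to null sets, $Z_t$ is
measurable with respect to both $(X_s)_{s\le t}$ and $(X_s)_{s\ge t}$.  It
follows that $\phi_Z\le\phi_X$.

Choose $m$ with $\phi_Z(m)\le1/4$.  Solving the recursion backwards gives
$Z_0=U+V$, where $U$ is a finite linear combination of the $X_t$ and $V$ is one
of the $Z_t$ with $t\ge m$.  Choose $c$ with $\Pp(|V|>c)\le1/4$.  Then
$\Pp(|V|\le c\mid Z_0)\ge1/2$, so
$\Pp(|Z_0|>\lambda+c)\le2\Pp(|U|>\lambda)$ for all $\lambda>0$.  Hence
$Z_0\in L^4$.
\end{proof}

\section{A moment bound without a mixing rate}

\begin{lemma}[Stopping inequality]\label{lem:stop}
Let $(Y_t)_{t\ge1}$ be adapted to a filtration $(\cA_t)$ and almost surely
absolutely summable, with sum $S$.  Let $m\ge1$, and let $\sigma\ge0$ be a
random variable such that
\begin{equation}\label{eq:stop}
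 \Pp\Bigl(\Bigl|\sum_{i\ge t+m}Y_i\Bigr|>\sigma\Bigm|\cA_t\Bigr)\le\frac13
 \qquad\text{for all }t\ge1.
\end{equation}
Put $R:=\sigma+m\sup_t|Y_t|$.  Let $\Psi$ be continuous and nondecreasing on
$[0,\infty)$, with $\Psi(0)=0$ and $\Psi(cx)\le c^8\Psi(x)$ for $c\ge1$.  If
$\E\Psi(|S|)<\infty$, then
\[
 \E\Psi(|S|)\le C\,\E\Psi(R)
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
We may assume $\E\Psi(R)<\infty$.  For $\lambda>0$, let $T$ be the first $t$
with $|Y_1+\dots+Y_t|>\lambda$.  Split $\{T<\infty\}$ into the event $E$ on
which $|\sum_{i\ge T+m}Y_i|>\sigma$ and the remaining event $E'$.  By
\eqref{eq:stop}, $\Pp(E)\le\Pp(E')/2$.  On $E'$ we have
$\lambda-R<|S|\le\lambda+R$, and on $\{T=\infty\}$ we have $|S|\le\lambda$.
Therefore
\[
 \Pp(|S|-R>\lambda)\le\Pp(E)\le\tfrac12\Pp(|S|+R>\lambda).
\]
With $U:=(|S|-R)_+$ and $W:=|S|+R$, this gives
$\E\Psi(U)\le\frac12\E\Psi(W)<\infty$.  Since
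$W\le U+2R\le\max\{1.05\,U,42R\}$, we have
$\Psi(W)\le\frac32\Psi(U)+42^8\Psi(R)$.  Taking expectations yields
$\E\Psi(W)\le4\cdot42^8\,\E\Psi(R)$.
\end{proof}

\section{Necessity of the spectral condition}

\begin{proposition}[Sobolev regularity of the logarithm]\label{prop:necessity}
If a centered stationary $\phi$-mixing process $Z$ with $\E Z_0^4<\infty$ has a
regular spectral density $w$, then $[\log w]<\infty$.
\end{proposition}

\begin{proof}
For $0<r<1$, let $w_r$ be the Poisson integral of $w$ at radius $r$.  Put
$b:=1/w_r$ and
\[
 h^2:=\iint\frac{(w_r(z)-w_r(z'))^2}{w_r(z)\,w_r(z')\,|z-z'|^2}<\infty.
\]
Since $(x-y)^2/(xy)\ge(\log x-\log y)^2$, we have $[\log w_r]\le h$.  Also
$w_r\to w$ almost everywhere.  By Fatou's lemma in \eqref{eq:douglas}, it
suffices to bound $h$ uniformly in $r$.  Constants $C$ in this proof may depend
on $Z$ but not on $r$.  Fix $m$ with $\phi(m)\le1/9$.

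\emph{Step 1: the bilinear form.}
Put $a(k):=r^k\widehat b(k)$ and
\[
 A_t:=\sum_{s\ge0}a(t+s)Z_{-s},\qquad
 S:=\sum_{t\ge1}A_tZ_t,\qquad
 \sigma_0^2:=\int\Bigl|\sum_{t\ge1}A_tz^t\Bigr|^2w.
\]
The coefficients decay geometrically, so all the series converge absolutely.
Polarizing \eqref{eq:douglas} gives
\begin{equation}\label{eq:mean}
 \E S=\sum_{k\ge1}k\,\widehat b(k)\,\widehat{w_r}(k)=-\tfrac12h^2.
\end{equation}

Let $K(z,z'):=\sum_{t\ge1,\,s\ge0}\widehat b(t+s)z^tz'^s$.  This is the part of
$z(b(z)-b(z'))/(z-z')$ containing the positive powers of $z$.  The weight $w_r$
is an average of rotations of $w$, so it satisfies \eqref{eq:proj} with the
same $L$.  Jensen's inequality for the Poisson kernel, followed by
\eqref{eq:proj}, gives
\begin{equation}\label{eq:sigma}
 \E\sigma_0^2=\iint|K(rz,rz')|^2w(z)w(z')
 \le\iint|K(z,z')|^2w_r(z)w_r(z')\le L^2h^2.
\end{equation}

Apply Lemma~\ref{lem:stop} with $Y_t=A_tZ_t$, $\cA_t=\sigma(Z_s:s\le t)$,
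$\sigma=3L\sigma_0$ and $\Psi(x)=x$.  Given $\cA_t$, all the $A_i$ are
constants.  For these constants, \eqref{eq:proj} and Chebyshev's inequality
bound the unconditional probability of the event in \eqref{eq:stop} by $1/9$.
Conditioning adds at most $\phi(m)$.  Thus \eqref{eq:mean} and
\eqref{eq:sigma} yield
\begin{equation}\label{eq:hsq}
 h^2\le Ch+C\,\E\sup_t|A_tZ_t|.
\end{equation}

\emph{Step 2: splitting the coefficients.}
Put $x_t:=\|A_t\|_2$ and $y_t:=(\sum_{k\ge t}|\widehat b(k)|^4)^{1/4}$.  We
claim that
\begin{equation}\label{eq:split}
 A_t=A_t'+A_t'',\qquad\|A_t'\|_8\le Cx_t,\qquad\|A_t''\|_4\le Cy_t.
\end{equation}
We may assume $x_t,y_t>0$.  Apply Lemma~\ref{lem:stop} to the finite
truncations of the series $A_t$, read in increasing time, with $\sigma=3Lx_t$
and
\[
 \Psi(v):=\min\{(v/x_t)^8,(v/y_t)^4\}.
\]
Condition \eqref{eq:stop} holds as before.  Since
$\|\sup_s|a(t+s)Z_{-s}|\|_4\le y_t\|Z_0\|_4$, we have $\E\Psi(R)\le C$.
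Fatou's lemma gives $\E\Psi(|A_t|)\le C$.  Splitting $A_t$ according to which
term attains the minimum proves \eqref{eq:split}.  Now bound each supremum by a
sum of powers and use H\"older's inequality:
\begin{equation}\label{eq:sup}
 \E\sup_t|A_tZ_t|
 \le C\Bigl(\sum_tx_t^{8/3}\Bigr)^{3/8}+C\Bigl(\sum_ty_t^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 3: the two sums.}
Put $F(z):=(\E|\sum_tA_tz^t|^2)^{1/2}$.  The Hausdorff--Young inequality for
Hilbert-valued functions, H\"older's inequality and \eqref{eq:sigma} give
\[
 \Bigl(\sum_tx_t^{8/3}\Bigr)^{3/8}\le\|F\|_{8/5}
 \le\|w^{-1/2}\|_8\Bigl(\int F^2w\Bigr)^{1/2}\le Ch.
\]
For the second sum, write $b_\theta(z):=b(e^{i\theta}z)$.  If $k\ge t$, then
$t\int_0^{1/t}|e^{ik\theta}-1|^2d\theta\ge2(1-\sin1)$.  The inequalities of
Minkowski and Hausdorff--Young therefore give
$y_t^2\le Ct\int_0^{1/t}\|b_\theta-b\|_{4/3}^2\,d\theta$.  Summing over $t$,
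\[
 \sum_ty_t^2\le C\int_0^1\|b_\theta-b\|_{4/3}^2\frac{d\theta}{\theta^2}
 \le C\|b\|_4^2\int_0^1
 \Bigl\|\frac{b_\theta-b}{\sqrt{b_\theta b}}\Bigr\|_2^2\frac{d\theta}{\theta^2}
 \le Ch^2.
\]
The last step uses $\|b\|_4\le\|1/w\|_4$, which follows from Jensen's
inequality, and the fact that $h$ is unchanged when $w_r$ is replaced by $b$.
Now \eqref{eq:hsq} and \eqref{eq:sup} give $h^2\le Ch$.
\end{proof}

\section{Binary chains with square-summable variations}

We turn to sufficiency.  In this section and the next two, $C$ denotes absolute
constants.

\subsection{Uniform mixing of the chains}

For a real function $g$ of a past $x=(x_{-1},x_{-2},\dots)$ with entries
$\pm1$, let $\var_ng$ be the supremum of $|g(x)-g(y)|$ over pasts that agree at
times $-n,\dots,-1$.  Define
\[
 \cD_\delta:=\Bigl\{g:\ g(-x)=-g(x),\ \sum_{n\ge0}(\var_ng)^2\le\delta^2\Bigr\}.
\]
Its members satisfy $|g|\le\delta/2$ and $\var_ng\le\delta/\sqrt{n+1}$.  The
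set is therefore convex and compact in the uniform norm.

Alongside a $\pm1$-valued process $X$ we use an independent sequence
$(\zeta_t)$ of independent fair signs.  Let $\cF_-$ and $\cF_+$ be generated by
the pairs $(X_t,\zeta_t)$ with $t<0$ and $t\ge0$, respectively.  For a function
$G$ of the trajectory, $G_t$ denotes its translate by time $t$.

We say that a family $(U_t)$ has \emph{Bessel bound} $B$ if
$\|\sum_ta_tU_t\|_2\le B\|a\|_{\ell_2}$ for all finitely supported $a$.  By
duality this is equivalent to
\begin{equation}\label{eq:bessel}
 \sum_t(\E[U_tY])^2\le B^2\|Y\|_2^2\qquad\text{for all }Y\in L^2.
\end{equation}
A union of $k$ families with bound $B$ has bound $\sqrt k\,B$.  Adding errors
$E_t$ increases the bound by at most $(\sum_t\|E_t\|_2^2)^{1/2}$.  A centered
stationary process has bound $B$ exactly when it has a spectral density bounded
by $B^2$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
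Let $\delta\le1/4$ and $g\in\cD_\delta$.  There is exactly one stationary law
$\Pp_g$ on $\{\pm1\}^\Z$ with $\E[X_0\mid X_{-1},X_{-2},\dots]=g$.  It is
symmetric under $X\mapsto-X$, weakly continuous in $g$, and $\phi$-mixing with
$\phi(1)\le\delta$.  If $U\in L^2(\cF_+)$, then
\begin{equation}\label{eq:point}
 |\E[U\mid\cF_-]-\E U|\le2\delta\|U\|_2\qquad\text{almost surely}.
\end{equation}
If centered variables $U_t\in L^2(\cF_+)$ have Bessel bound $B$, then
\begin{equation}\label{eq:HS}
 \sum_t\|\E[U_t\mid\cF_-]\|_2^2\le4\delta^2B^2.
\end{equation}
\end{lemma}

\begin{proof}
The past evolves as a Feller chain on a compact space, so a stationary solution
exists.  Fix one.  Let $\mu$ be its law of $(X_t)_{t\ge0}$, and let $\mu_x$ be
the law generated by $g$ from the past $x$.

The $\chi^2$-divergence between the laws on $\{\pm1\}$ with means $a$ and $b$
is $(a-b)^2/(1-b^2)$.  Iterating the conditional second moment of the
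likelihood ratio gives
\[
 \chi^2(\mu_x\|\mu_y)\le\prod_{n\ge0}\bigl(1+2(\var_ng)^2\bigr)-1\le4\delta^2.
\]
If $x$ and $y$ agree in their last $k$ entries, the product may be restricted
to $n\ge k$.  Hence $x\mapsto\mu_x$ is continuous in total variation.
Convexity of $\chi^2$ in its second argument gives
$\|d\mu_x/d\mu-1\|_{L^2(\mu)}\le2\delta$, and adjoining $\zeta$ does not change
this density.  Now Cauchy--Schwarz gives \eqref{eq:point} and
$\phi(1)\le\delta$.  Inequality \eqref{eq:bessel} with $Y=d\mu_x/d\mu-1$ gives
\eqref{eq:HS}.

If $A$ belongs to the future tail $\sigma$-field, then
$\Pp(A\mid X_t,\,t<n)$ stays within $\delta$ of $\Pp(A)$ and converges to
$\1_A$.  So this $\sigma$-field is trivial.  By reverse martingale convergence,
the total variation distance between $\mu_x$ and $\mu$ on
$\sigma(X_t:t\ge n)$ decreases to zero for each $x$.  Dini's theorem makes the
convergence uniform, which proves $\phi$-mixing.  The future law of any other
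stationary solution is a mixture of the $\mu_x$, so it equals $\mu$ by
stationarity.  Symmetry and continuity follow from uniqueness.
\end{proof}

\subsection{Fourth moments}

Put $n_j:=4^j$ for $j\ge0$.  A variable has \emph{level} $j$ if it is an odd
function of $(X_t,\zeta_t)_{-2n_j\le t<0}$.  Such a variable $G$ is centered.
Its translate $G_t$ is $\cF_-$-measurable for $t\le0$ and $\cF_+$-measurable
for $t\ge2n_j$.  For numbers $c_j\ge0$ we shall repeatedly use
\begin{equation}\label{eq:hardy}
 \sum_{t\ge0}\Bigl(\sum_{j:\,2n_j>t}c_j\Bigr)^2
 =2\sum_{i,j}2^{-|i-j|}(2^ic_i)(2^jc_j)\le6\sum_jn_jc_j^2.
\end{equation}

\begin{lemma}[Fourth-moment bounds]\label{lem:four}
There is an absolute constant $K_0\ge1$ such that the following hold under
$\Pp_g$ for every $g\in\cD_{1/4}$.
\begin{enumerate}
\item[(a)] Every finite sum $Y=\sum_ta_tX_t$ satisfies
$\|Y\|_4\le K_0\|Y\|_2$.
\item[(b)] Let $V=\zeta_{-1}+\sum_jD^{(j)}$ be a finite sum, where $D^{(j)}$
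has level $j$ and $\sum_jn_j\|D^{(j)}\|_4^2\le1$.  If $I$ is a finite interval
and $(V_t)_{t\in I}$ has Bessel bound $2$, then
$\|\sum_{t\in I}a_tV_t\|_4\le K_0\|a\|_{\ell_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:point}, the two parts of $Y$ on either side of a cut have
correlation at most $1/2$ in absolute value.  Hence each has norm at most
$\sqrt2\|Y\|_2$, and so $|a_t|\le2\sqrt2\|Y\|_2$.  Apply Lemma~\ref{lem:stop}
with $m=1$, $\sigma=4\sqrt2\|Y\|_2$ and $\Psi(x)=x^4$.  The probability in
\eqref{eq:stop} is at most $1/16+1/4$.

(b) Let $K<\infty$ be the best constant for this $V$ and $I$, and let
$\|a\|_{\ell_2}=1$.  After a translation we may assume that
$\sum_{t<0}a_t^2$ and $\sum_{t>0}a_t^2$ are both at most $1/2$.  Put
$Y:=\sum_{t<0}a_tV_t$.  Obtain $Y'$ from $\sum_{t>0}a_tV_t$ by deleting the
terms $a_tD^{(j)}_t$ with $2n_j>t$.  By \eqref{eq:hardy}, the deleted part has
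$L^4$ norm at most $\sqrt6$.

The variable $Y$ is $\cF_-$-measurable and $Y'$ is $\cF_+$-measurable.  Both
have $L^2$ norm at most $5$ and $L^4$ norm at most $M:=K/\sqrt2+\sqrt6$.
Applying \eqref{eq:point} to $Y'^2$ gives $\E Y^2Y'^2\le C(1+M^2)$.  We have
$(y+y')^4\le\frac32(y^4+y'^4)+22y^2y'^2$ and $\|V_0\|_4\le3$.  Hence
\[
 K\le3+\sqrt6+\bigl(3M^4+C(1+M^2)\bigr)^{1/4}.
\]
Since $3^{1/4}<\sqrt2$, this bounds $K$ by an absolute constant.
\end{proof}

\section{Bounded correction of a predictor}

The next proposition is the main step in the construction.  It replaces a
predictor that is controlled in $L^4$ by one that is controlled uniformly over
pasts, with an error whose spectral density is bounded.

\begin{proposition}[Bounded correction]\label{prop:correct}
There are absolute constants $C_0\ge1$ and $\delta_0\in(0,1/4]$ with the
following property.  Let $0<\delta\le\delta_0$, $g\in\cD_\delta$ and
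$\kappa>0$, and work under $\Pp_g$.  Let $\ell=\sum_j\ell^{(j)}$ be a finite
sum of functions of $X$, where $\ell^{(j)}$ has level $j$ and
$\sum_jn_j\|\ell^{(j)}\|_4^2\le\kappa^2$.  Then there is
$g'\in\cD_{C_0\kappa/\delta}$ such that $N:=g'-\ell$ satisfies
\begin{equation}\label{eq:correct}
 (N_t)_{t\in\Z}\text{ has Bessel bound }C_0\kappa,
 \qquad
 \sum_{t\ge0}\|\E[N_t\mid\cF_-]\|_2^2\le(C_0\delta\kappa)^2.
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity take $\kappa=1/2$.  Put $e_j:=2^j\|\ell^{(j)}\|_4$, with
$\ell^{(j)}=0$ for large $j$.  We add the error to the auxiliary white noise
$\zeta$ and keep the total close to white.

Start with $V^{(0)}:=\zeta_{-1}$.  Given $V^{(j)}$, let
$\gamma_j(k):=\E[V^{(j)}_0V^{(j)}_k]$.  Put $c_j(k):=\gamma_j(k)/\gamma_j(0)$
for $1\le k\le n_j$, and $c_j(k):=0$ otherwise.  Define
\begin{align*}
 A^{(j)}&:=-\sum_kc_j(k)V^{(j)}_{-k},
 &G^{(j)}&:=\ell^{(j)}+A^{(j)},\\
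 H^{(j)}&:=G^{(j)}\1\{|G^{(j)}|\le\|G^{(j)}\|_4/\delta\},
 &\nu^{(j)}&:=H^{(j)}-G^{(j)},\\
 D^{(j)}&:=H^{(j)}-\ell^{(j)}=A^{(j)}+\nu^{(j)},
 &V^{(j+1)}&:=V^{(j)}+D^{(j)}.
\end{align*}
All six variables have level $j$, because $A^{(0)}=0$ and
$2n_{j-1}+n_j\le2n_j$.  The truncation error satisfies
\begin{equation}\label{eq:clip}
 \|\nu^{(j)}\|_2\le\delta\|G^{(j)}\|_4,\qquad
 \|\nu^{(j)}\|_4\le\|G^{(j)}\|_4.
\end{equation}
We measure the departure from white noise by
\[
 x_j^2:=n_j\sum_{1\le k\le n_j}\gamma_j(k)^2,\qquad
 y_j^2:=n_j\sum_{n_j<k\le5n_j}\gamma_j(k)^2.
\]
Thus $x_0=y_0=0$.  We prove by induction on $J$ that
\begin{equation}\label{eq:IH}
 \sum_{j\le J}x_j^2\le\theta^2,\qquad\theta:=C_*\delta,
\end{equation}
where the absolute constant $C_*$ is chosen in Step 3.  In Steps 1--3 the
constants $C$ do not depend on $C_*$.  We require $\theta$ and $\delta$ to be
smaller than suitable absolute constants, which is arranged by choosing
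$\delta_0$ last.  Assume \eqref{eq:IH} for some $J$.

\emph{Step 1: sizes of the corrections.}
We claim that, for $j\le J$, we have $1/2\le\gamma_j(0)\le2$, any $n_j$
consecutive translates of $V^{(j)}$ have Bessel bound $2$, and
\begin{equation}\label{eq:sizes}
 \begin{gathered}
 2^j\|A^{(j)}\|_4\le Cx_j,\qquad
 2^j\|\nu^{(j)}\|_2\le\delta(e_j+Cx_j),\\
 2^j\|D^{(j)}\|_4\le e_j+Cx_j,\qquad
 2^j\|D^{(j)}\|_2\le\delta e_j+Cx_j.
 \end{gathered}
\end{equation}
Suppose this is known for all indices below $j$.  Then
\[
 \sum_{i<j}n_i\|D^{(i)}\|_4^2\le(\tfrac12+C\theta)^2\le1,\qquad
 \|V^{(j)}-\zeta_{-1}\|_2\le C(\delta+\theta).
\]
The second inequality gives the bounds on $\gamma_j(0)$, so step $j$ is well
defined.  The covariance matrix of $n_j$ consecutive translates has absolute
row sums at most $\gamma_j(0)+2x_j\le4$.  This gives the Bessel bound.
Lemma~\ref{lem:four}(b) now yields
$\|A^{(j)}\|_4\le K_0\|c_j\|_{\ell_2}\le2K_02^{-j}x_j$.  The rest of
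\eqref{eq:sizes} follows from \eqref{eq:clip}.

\emph{Step 2: distant covariances.}
For $1\le j\le J$ and $n_j/2\le t<n_j$, put $U_t:=V^{(j)}_t$.  These variables
are centered and $\cF_+$-measurable.  By \eqref{eq:hardy} and Step 1,
$\sum_t\|U_t-V^{(J)}_t\|_2^2\le6$.  Hence the whole family $(U_t)$ has Bessel
bound $2+\sqrt6$, and \eqref{eq:HS} gives
$\sum_t\|\E[U_t\mid\cF_-]\|_2^2\le C\delta^2$.

For such $j$ and $t$, the variables $V^{(j)}_{t-k}$ with $n_j<k\le5n_j$ are
$\cF_-$-measurable and have Bessel bound $4$.  By \eqref{eq:bessel},
\[
 \sum_{n_j<k\le5n_j}\gamma_j(k)^2\le16\,\|\E[U_t\mid\cF_-]\|_2^2.
\]
Summing over the $n_j/2$ values of $t$ and then over $j$ gives
\begin{equation}\label{eq:y}
 \sum_{j\le J}y_j^2\le C\delta^2.
\end{equation}

\emph{Step 3: the effect of one correction.}
Fix $j\le J$.  Write $c:=c_j$, $\check c(k):=c(-k)$ and $d:=c+\check c$, and
let $\iota$ be the unit mass at zero.  Then $\|c\|_{\ell_1}\le2x_j\le1$ and
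$\|c\|_{\ell_2}\le2^{1-j}x_j$.  Also
$\gamma_j=\gamma_j(0)(\iota+d)+\gamma'$, where $\gamma'$ is supported on
$|k|>n_j$.  The covariance sequence of $W:=V^{(j)}+A^{(j)}$ is
\begin{align*}
 \gamma_W&=(\iota-d+c*\check c)*\gamma_j\\
 &=\gamma_j(0)\bigl(\iota-d*d+c*\check c*(\iota+d)\bigr)
   +(\iota-d+c*\check c)*\gamma'.
\end{align*}
In the first summand the terms linear in $c$ have cancelled.  The kernel in
the second is supported on $[-n_j,n_j]$.  Young's inequality gives
\[
 \Bigl(\sum_{1\le k\le4n_j}\gamma_W(k)^2\Bigr)^{1/2}\le C2^{-j}(x_j^2+y_j).
\]

Now $V^{(j+1)}=W+\nu^{(j)}$.  The family $(W_t)_{|t|\le4n_j}$ has Bessel bound
$C$, by Step 1 and $\|c\|_{\ell_1}\le1$.  By \eqref{eq:bessel}, the two cross
covariances of $W$ and $\nu^{(j)}$ have $\ell_2$ norm at most
$C\|\nu^{(j)}\|_2$ on $1\le k\le4n_j$.  On the same range, the covariance of
$\nu^{(j)}$ has norm at most
$2^{j+1}\|\nu^{(j)}\|_2^2\le C\|\nu^{(j)}\|_2$.  Therefore
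\[
 x_{j+1}\le C(x_j^2+y_j+\delta e_j+\delta x_j).
\]
With \eqref{eq:IH} and \eqref{eq:y}, this gives
$(\sum_{j\le J+1}x_j^2)^{1/2}\le C_1(\theta^2+\delta)$ for an absolute constant
$C_1$.  Take $C_*:=2C_1$ and require $C_1\theta\le1/2$.  This closes the
induction.

\emph{Step 4: passage to the limit.}
By \eqref{eq:IH} and \eqref{eq:sizes},
\begin{equation}\label{eq:final}
 \sum_jn_j\|D^{(j)}\|_2^2\le C\delta^2,\qquad
 \sum_jn_j\|H^{(j)}\|_\infty^2\le C/\delta^2.
\end{equation}
Thus $V^{(j)}$ converges in $L^2$ to some $V$.  Since
$|\gamma_j(k)|\le2^{-j}x_j$ for $1\le k\le n_j$, the translates of $V$ are
uncorrelated, with variance at most $2$.

Put $g':=\sum_j\E[H^{(j)}\mid X]$.  Averaging over $\zeta$ preserves levels and
does not increase norms.  By \eqref{eq:hardy} and \eqref{eq:final},
$g'\in\cD_{C/\delta}$.  Moreover $N=g'-\ell=\E[V\mid X]$, so $(N_t)$ has Bessel
bound $\sqrt2$.

Finally, for $t\ge0$ write $N_t=U'_t+E_t$, where
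$E_t:=\sum_{j:\,2n_j>t}\E[D^{(j)}_t\mid X]$.  By \eqref{eq:hardy} and
\eqref{eq:final}, $\sum_t\|E_t\|_2^2\le C\delta^2$.  The $U'_t$ are centered
and $\cF_+$-measurable, with Bessel bound $C$.  Hence \eqref{eq:HS} gives
$\sum_{t\ge0}\|\E[N_t\mid\cF_-]\|_2^2\le C\delta^2$.
\end{proof}

\section{Construction of the process}

We need some facts from linear prediction; see \cite[Chs.~1, 2 and 6]{Simon}.
Let $v$ be real and even with $[v]<\infty$, and put $\omega:=e^v/\int e^v$.
Let $p_n$ minimize $\int|1-p|^2\omega$ among polynomials of degree at most $n$
with $p(0)=0$, and let $d_n$ be the minimum.  Then $p_n$ has real coefficients,
$1-p_n$ has no zero in the closed unit disc, and $d_n$ decreases from $d_0=1$
to $d_\infty=\exp\int\log\omega$.  The weight
\[
 \omega_n:=d_n/|1-p_n|^2
\]
has the same Fourier coefficients as $\omega$ for $|k|\le n$.  The strong
Szeg\H{o} theorem, in Ibragimov's form, states that
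\begin{equation}\label{eq:szego}
 \sum_{n\ge0}\log(d_n/d_\infty)=\tfrac12[v]^2.
\end{equation}

Put $q_j:=p_{n_j}-p_{n_{j-1}}$, with $n_{-1}:=0$.  By orthogonality,
$\int|q_j|^2\omega=d_{n_{j-1}}-d_{n_j}$.  Since $d_n\le1$, \eqref{eq:szego}
gives
\begin{equation}\label{eq:increments}
 \sum_jn_j\int|q_j|^2\omega\le4\sum_{k\ge1}k(d_{k-1}-d_k)
 =4\sum_{n\ge0}(d_n-d_\infty)\le2[v]^2.
\end{equation}

We also use the Kakutani--Fan--Glicksberg theorem~\cite{Glicksberg}.  A
correspondence from a nonempty compact convex subset of a Banach space to
itself, with closed graph and nonempty convex values, has a fixed point.

\begin{proposition}[Exact realization by signs]\label{prop:binary}
There is an absolute constant $\varepsilon_0>0$ such that, for every real even
$u$ with $[u]\le\varepsilon_0$, the function $e^u/\int e^u$ is the spectral
density of a centered stationary $\phi$-mixing process with values $\pm1$.
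\end{proposition}

\begin{proof}
Set
\[
 \varepsilon:=\frac1{9K_0},\qquad
 \delta:=\min\Bigl\{\delta_0,\frac\varepsilon{2C_0}\Bigr\},\qquad
 \kappa:=\frac{\delta^2}{C_0},\qquad
 \varepsilon_0:=\varepsilon\kappa.
\]
Let $\cS$ be the set of even functions $s$ with $1/2\le s\le2$ and
$[s]\le\varepsilon_0$.  It is convex and compact in $L^2$.  Fix $J\ge0$ and put
$n:=n_J$.

\emph{Step 1: a correspondence.}
Given $(g,s,\lambda)\in\cD_\delta\times\cS\times[0,1]$, put
$v:=\lambda(u-\log s)$.  By \eqref{eq:douglas}, $[v]\le3\varepsilon_0$.  Form
$\omega$, $p_n$ and $q_j$ from $v$, and define
\[
 \ell^{(j)}:=\sum_{k\ge1}\widehat{q_j}(k)X_{-k},\qquad
 \ell:=\sum_{j\le J}\ell^{(j)},\qquad
 \Lambda^2:=\sum_{j\le J}n_j\|\ell^{(j)}\|_4^2,
\]
with norms taken under $\Pp_g$.  The weight $\omega$ depends continuously on
$(s,\lambda)$ in $L^1$, since $e^v\le2(1+e^u)$.  So the coefficients of $\ell$
and the number $\Lambda$ are continuous in $(g,s,\lambda)$.

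Assign to $(g,s,\lambda)$ all triples $(g',s',\lambda')$ such that:
\begin{itemize}
\item $g'\in\cD_\delta$, and $N:=g'-\kappa\ell/\max\{\kappa,\Lambda\}$
satisfies \eqref{eq:correct} under $\Pp_g$;
\item $s'\in\cS$ minimizes $\sum_k2^{-|k|}(\widehat{s'}(k)-\gamma_Y(k))^2$,
where $\gamma_Y$ is the covariance sequence of $Y_t:=X_t-\ell_t$ under $\Pp_g$;
\item $\lambda'$ is the point of $[0,1]$ nearest to $\lambda+\kappa-\Lambda$.
\end{itemize}
The set of admissible $g'$ is convex.  It is nonempty by
Proposition~\ref{prop:correct}, because $C_0\kappa/\delta=\delta$.

The conditions \eqref{eq:correct} are closed in $(g,s,\lambda,g')$.  Indeed,
$\Pp_g$ is weakly continuous in $g$, and $N$ varies continuously in the uniform
norm.  So does $\E[N_t\mid\cF_-]$, which is computed from $t$ transitions of
the chain.  The components $s'$ and $\lambda'$ are nearest-point projections
onto compact convex sets in Hilbert spaces, so they are unique and continuous.
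Hence there is a fixed point $(g,s,\lambda)$.

\emph{Step 2: identification of the fixed point.}
If $\Lambda>\kappa$, then $\lambda=\lambda'$ forces $\lambda=0$.  In that case
$v=0$ and $\Lambda=0$, a contradiction.  So $\Lambda\le\kappa$, and $N=g-\ell$
satisfies \eqref{eq:correct}.  We have
\[
 Y_t=\xi_t+N_t,\qquad\xi_t:=X_t-g_t.
\]
The $\xi_t$ are martingale differences with variance in $[1-\delta^2/4,1]$, and
$(N_t)$ has Bessel bound $\delta^2$.  Hence $Y$ has a spectral density $f_Y$
with $1/2\le f_Y\le2$.  By \eqref{eq:bessel} and \eqref{eq:correct},
\[
 [f_Y]^2=2\sum_{t\ge0}\sum_{\tau<0}(\E[Y_\tau Y_t])^2
 \le4\sum_{t\ge0}\|\E[N_t\mid\cF_-]\|_2^2
 \le(2C_0\delta\kappa)^2\le\varepsilon_0^2.
\]
Thus $f_Y\in\cS$, and therefore $s=f_Y$.  It follows that $X$ has spectral
density
\begin{equation}\label{eq:fJ}
 f=\frac{s}{|1-p_n|^2}=\frac{s\,\omega_n}{d_n}.
\end{equation}
By \eqref{eq:szego}, $d_n\ge e^{-[v]^2/2}\ge1/2$, so $f\le4\omega_n$.  For
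$j\le J$ we have $\int|q_j|^2\omega_n=\int|q_j|^2\omega$.
Lemma~\ref{lem:four}(a) and \eqref{eq:increments} now give
\[
 \Lambda^2\le8K_0^2[v]^2\le72K_0^2\varepsilon^2\kappa^2<\kappa^2.
\]
So $\lambda=\lambda'$ forces $\lambda=1$.  Thus \eqref{eq:fJ} holds with
$\omega$ proportional to $e^u/s$.

\emph{Step 3: the limit $J\to\infty$.}
Mark the objects just found with a superscript $J$.  Along a subsequence,
$g^J\to g$ in $\cD_\delta$, $s^J\to s$ almost everywhere, and $d^J_{n_J}$
converges in $[1/2,1]$.  Then $\omega^J$ converges in $L^1$ to the probability
density $\omega$ proportional to $e^u/s$.

The ratio $R_J:=\omega^J/\omega^J_{n_J}$ has integral one, by the definition of
$d_n$.  By \eqref{eq:szego} and the monotonicity of $d_n$,
\[
 -\int\log R_J=\log(d^J_{n_J}/d^J_\infty)\le\frac{9\varepsilon_0^2}{2(n_J+1)}.
\]
Pinsker's inequality gives $R_J\to1$ in $L^1$.  Hence
$\omega^J_{n_J}\to\omega$ in measure, and in $L^1$ by Scheff\'e's lemma.  By
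\eqref{eq:fJ}, $f^J$ converges in $L^1$ to a multiple of $e^u$.  The limit has
integral one, since $X_0^2=1$.  By Lemma~\ref{lem:chain}, the covariances under
$\Pp_{g^J}$ converge to those under $\Pp_g$, and $\Pp_g$ is $\phi$-mixing.
\end{proof}

\section{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a).  Propositions~\ref{prop:reduction}
and~\ref{prop:necessity} show that (a) implies (c).

Assume (c).  Choose a Fourier partial sum $u_0$ of $u$ with
$[u-u_0]\le\varepsilon_0/2$.  The Fourier partial sums of the smooth positive
function $e^{u_0}$ converge to it in $C^1$.  One of them, say $Q_0$, is
therefore positive and satisfies $[u_0-\log Q_0]\le\varepsilon_0/2$.
Proposition~\ref{prop:binary} gives a $\pm1$-valued $\phi$-mixing process $X$
with spectral density $ce^u/Q_0$ for some $c>0$.  By the Fej\'er--Riesz
theorem, $QQ_0/c=|\sum_{k=0}^db_kz^k|^2$ with real $b_k$.  The process
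$\sum_{k=0}^db_kX_{t-k}$ is $\phi$-mixing, takes finitely many values, and has
spectral density $Qe^u$.  This proves (b).

The last assertion of the theorem is proved in Appendix~\ref{app:moment}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Write $f=Qe^u$ and $F_\theta(z):=F(e^{i\theta}z)$.  Since
$|e^{ik\theta}-1|^2\le2|k|\theta$ for $\theta>0$, dominated convergence gives
$\|u_\theta-u\|_2=o(\theta^{1/2})$.  Also
\[
 |f_\theta-f|\le C\theta e^u+C|u_\theta-u|(e^u+e^{u_\theta}).
\]
By H\"older's inequality, $\|f_\theta-f\|_q=o(\theta^{1/2})$ for $1\le q<2$.
Take $\theta=1/n$ and apply Hausdorff--Young.  For every $q'\in(2,\infty]$, the
$\ell_{q'}$ norm of $(\gamma(k))_{n\le k\le2n}$ is then $o(n^{-1/2})$.  The
case $q'=\infty$ is the first claim.  For $1<p\le2$, the $\ell_p$ norm of the
same block is $O(n^{1/p-1/q'-1/2})$.  The exponent is negative when $q'$ is
close to $2$, and we sum over dyadic $n$.

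Now let $f$ be bounded away from zero and infinity.  If (c) holds, then
$1/Q=e^u/f$ is integrable, so $Q$ has no zeros.  Thus (c) is equivalent to
$[\log f]<\infty$.  By \eqref{eq:douglas}, this is equivalent to
$[f]^2=2\sum_{k\ge1}k\gamma(k)^2<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Let $f=Qe^u$ and $K_n(z):=n^{-1}|1+z+\dots+z^{n-1}|^2$, so that
$\Var S_n=n\int K_nf$.  If $Q(1)=0$, then $Q/|1-z|^2$ is bounded, and so is
$\Var S_n$.

Suppose $Q(1)>0$, and put $c_n:=\sum_{|k|\le n}\widehat u(k)$.  We have
$K_n\le n$, and $\int K_n|z^k-1|^2=2|k|/n$ for $|k|\le n$.  Hence
\[
 \Bigl(\int K_n(u-c_n)^2\Bigr)^{1/2}
 \le\sum_{|k|\le n}|\widehat u(k)|\sqrt{2|k|/n}
 +\Bigl(n\sum_{|k|>n}|\widehat u(k)|^2\Bigr)^{1/2}\le3[u].
\]
The left side tends to zero for trigonometric polynomials, and so for $u$ by
approximation.

Let $P_n$ be the Poisson kernel at radius $1-1/n$, and put $c_n':=\int P_nu$.
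Then $K_n\le5P_n$, and Cauchy--Schwarz gives $|c_n'-c_n|\le C[u]$.  The
integral in \eqref{eq:douglas} is invariant under M\"obius maps of the disc.
So \eqref{eq:LM} gives $\int P_ne^{2(u-c_n')}\le e^{2[u]^2}$, and
$\int K_ne^{2(u-c_n)}$ is bounded.  Uniform integrability now yields
$\int K_nQe^{u-c_n}\to Q(1)$.  This is \eqref{eq:variance}, with
$a_0=\log Q(1)+\widehat u(0)$ and $a_k=2\widehat u(k)$.

Conversely, given $(a_k)$, take $Q=1$, define $u$ by these formulas and apply
Theorem~\ref{thm:main}.  Finally, $\sum_kka_k^2<\infty$ implies
$\sum_{k\le n}a_k=o(\sqrt{\log n})$ by Cauchy--Schwarz, which excludes
$\beta\ge1/2$.  For $\beta<1/2$, the increments of $\pm(\log k)^\beta$ satisfy
the condition.
\end{proof}

\section{Discussion}

The indicators of a cylinder event along a $\phi$-mixing process form a bounded
$\phi$-mixing process.  Corollary~\ref{cor:variance} therefore applies to each
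fixed sliding frequency used in~\cite{Yao}.  Its variance is at most
$n^{-1}\exp(o(\sqrt{\log n}))$, whether or not $\sum_m\phi(m)$ is finite.

The theorem also gives an obstruction to uniform mixing that depends only on
covariances.  For a stationary process that is mixing in the ergodic-theoretic
sense, Bradley~\cite{Br80} proved that either $\phi(m)\to0$ or $\phi(m)=1$ for
all $m$.  If such a process has a finite fourth moment and a nonzero covariance
sequence violating (c), then all of its $\phi$-mixing coefficients equal one.

We do not characterize the covariance sequences that occur under a moment
condition of order $p\in[2,4)$.  The appendix shows that they form a strictly
larger class.

\appendix
\section{The fourth moment cannot be lowered}\label{app:moment}

For $i\ge1$ put $k_i:=2^{i^2}$ and $M_i:=2^{i/2}k_i^{1/4}$.  Take the following
independent variables: fair signs $\zeta_t$; symmetric variables
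$\pi_{i,t}\in\{0,\pm1\}$ with $\Pp(\pi_{i,t}\ne0)=1/k_i$; and Bernoulli
variables $\beta_{i,t}$ with mean $2^{-i}$.  Define
\begin{align*}
 \chi_{i,t}&:=\beta_{i,t}\,\pi_{i,t-k_i}\,
 \1\{\pi_{i,s}=0\text{ for }t-k_i<s<t\},\\
 X_t&:=\zeta_t+\sum_{i\ge1}M_i(\pi_{i,t}+\chi_{i,t}).
\end{align*}
Thus a pulse of type $i$ is occasionally repeated $k_i$ steps later, unless
another pulse of that type intervenes.  The $i$th summand has $L^p$ norm at
most $2M_ik_i^{-1/p}$.  So the series converges in $L^p$ for every
$1\le p<4$.

For $t\ge m\ge1$, obtain $X_t'$ from $X_t$ by deleting the terms $\chi_{i,t}$
with $t-k_i\le0$.  The process $X'$ is independent of all the variables at times
$t\le0$.  Condition on those variables.  For each type $i$, only the last pulse
at or before time zero can be repeated at a time $t\ge m$.  This requires
$k_i\ge m$ and has conditional probability at most $2^{-i}$.  Comparing $X$
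with $X'$ gives
\[
 \phi(m)\le2\sum_{i:\,k_i\ge m}2^{-i}\longrightarrow0.
\]

By the symmetry of the signs, the only nonzero covariances at positive lags are
\[
 \gamma(k_i)=M_i^22^{-i}k_i^{-1}(1-1/k_i)^{k_i-1}
 \in\bigl[e^{-1}k_i^{-1/2},\,k_i^{-1/2}\bigr].
\]
They are summable, so the spectral density is bounded.  It is at least one
because of the term $\zeta_t$.  But $\sum_kk\gamma(k)^2=\infty$.  As in the
proof of Corollary~\ref{cor:decay}, condition (c) fails.

\begin{thebibliography}{99}

\bibitem{BB} J.~Bourgain and H.~Brezis, On the equation
$\operatorname{div}Y=f$ and application to control of phases,
\emph{J. Amer. Math. Soc.} 16 (2003), 393--426.

\bibitem{Br80} R.~C. Bradley, On the $\phi$-mixing condition for stationary
random sequences, \emph{Duke Math. J.} 47 (1980), 421--433.

\bibitem{Br05} R.~C. Bradley, Basic properties of strong mixing conditions.
A survey and some open questions, \emph{Probab. Surv.} 2 (2005), 107--144.

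\bibitem{DMPU} J.~Dedecker, F.~Merlev\`ede, M.~Peligrad and S.~Utev, Moderate
deviations for stationary sequences of bounded random variables,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 453--476.

\bibitem{Glicksberg} I.~L. Glicksberg, A further generalization of the Kakutani
fixed point theorem, with application to Nash equilibrium points,
\emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem{HS} H.~Helson and D.~Sarason, Past and future,
\emph{Math. Scand.} 21 (1967), 5--16.

\bibitem{HSz} H.~Helson and G.~Szeg\H{o}, A problem in prediction theory,
\emph{Ann. Mat. Pura Appl.} 51 (1960), 107--138.

\bibitem{Ib62} I.~A. Ibragimov, Some limit theorems for stationary processes,
\emph{Theory Probab. Appl.} 7 (1962), 349--382.

\bibitem{Ib75} I.~A. Ibragimov, A note on the central limit theorem for
dependent random variables, \emph{Theory Probab. Appl.} 20 (1975), 135--141.

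\bibitem{IL} I.~A. Ibragimov and Yu.~V. Linnik, \emph{Independent and
Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.

\bibitem{IR} I.~A. Ibragimov and Yu.~A. Rozanov, \emph{Gaussian Random
Processes}, Springer, 1978.

\bibitem{IS} I.~A. Ibragimov and V.~N. Solev, A condition for regularity of a
Gaussian stationary process, \emph{Soviet Math. Dokl.} 10 (1969), 371--375.

\bibitem{JO} A.~Johansson and A.~\"Oberg, Square summability of variations of
$g$-functions and uniqueness of $g$-measures, \emph{Math. Res. Lett.} 10
(2003), 587--601.

\bibitem{KO} H.~Kesten and G.~L. O'Brien, Examples of mixing sequences,
\emph{Duke Math. J.} 43 (1976), 405--415.

\bibitem{KL} A.~Khaleghi and G.~Lugosi, Inferring the mixing properties of an
ergodic process, arXiv:2106.07054.

\bibitem{Peligrad} M.~Peligrad, An invariance principle for $\phi$-mixing
sequences, \emph{Ann. Probab.} 13 (1985), 1304--1313.

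\bibitem{Sarason} D.~Sarason, An addendum to ``Past and future'',
\emph{Math. Scand.} 30 (1972), 62--64.

\bibitem{Simon} B.~Simon, \emph{Orthogonal Polynomials on the Unit Circle,
Part 1: Classical Theory}, American Mathematical Society, 2005.

\bibitem{Wilson} G.~Wilson, Factorization of the covariance generating function
of a pure moving average process, \emph{SIAM J. Numer. Anal.} 6 (1969), 1--7.

\bibitem{Yao} S.~Yao, Strongly consistent estimation of the extended
$\ell_1$-sum of $\phi$-mixing coefficients from a single trajectory,
arXiv:2609.26232.

\end{thebibliography}

\end{document}
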